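# The Price of a Stochastic Stopping Time in Safe Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learning in reach-avoid Markov decision processes where, with confidence $1-w$, every executed policy must hit the forbidden set with probability at most $p$. The algorithm of Mazumdar, Wisniewski and Bujorianu uses stationary policies and needs a known deterministic bound on the stopping time. We determine how far this requirement can be relaxed. Suppose there are $n$ states and $m$ actions, and the expected time spent in the proxy set is at most $\mathscr T$. As $\mathscr T$ grows, stationary policies need
$$\Theta\big(p^{-1}\log(nm/w)\log\mathscr T\big)$$
episodes to learn safely, with absolute constants in both directions. Their worst-case regret is therefore linear if the stopping time is only assumed to be almost surely finite. In contrast, one change of policy within each episode gives safe learning with regret $\tilde O(n\sqrt{mK/p}+n^5m^2/p)$ over $K$ episodes. This bound does not depend on the stopping time, even logarithmically.

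## I. Introduction

A controller that learns on a physical system should respect its safety specification while it learns. In a reach-avoid task, the specification limits the probability of entering a forbidden set before a goal set. The task has a random duration, which depends on the unknown dynamics.

Mazumdar, Wisniewski and Bujorianu [1] give a safe learning algorithm for this problem. They identify almost sure finiteness of the stopping time with the existence of a deterministic bound, and assume that such a bound is known. The two conditions differ. A deterministic bound for all policies excludes every reachable cycle, so the system can never wait or retry. We ask what is possible when cycles are allowed.

*Related literature:* Regret bounds with safety in every episode are known for a fixed horizon [3]–[5], and they are polynomial in that horizon. The sequel [2] to [1] proves regret bounds for reach-avoid problems. It retains the deterministic bound, which enters both its baseline policy and its bonus. The lower bounds in [6], [7] concern the safety margin.

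Without constraints, the dependence on a fixed horizon can be removed completely [8]–[10]. For stochastic shortest paths it can be made logarithmic when the order of the optimal hitting time is known [11]. Chen et al. [12] prove impossibility results using self-loops with hidden exits. Our lower bound also uses such loops. Here, however, every policy terminates, time costs nothing, and the obstacle is safety.

Our upper bounds borrow several ideas. Paying for pessimism about risk with an enlarged reward bonus comes from [3], [4]. Sending uncertain transitions to a fictitious state is as in R-max [13]. From [8], [9] we take the multiplicative comparison of kernels on frequently observed transitions, and the collection of initial samples by returning repeatedly to one state.

*Contributions:*

- Every safe learner with stationary policies can be made to earn almost nothing for $\Omega(p^{-1}\log(nm/w)\log\mathscr T)$ episodes (Theorem 1).
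- One linear program per episode suffices for safe learning without any known bound on the stopping time. The expected stopping time enters the regret through an additive logarithm (Theorem 2).
- One switch per episode removes this logarithm (Theorem 3). Thus stationary policies, although optimal for planning, are strictly weaker for safe learning.
- The coefficient of $\log\mathscr T$ in the lower bound is attained up to an absolute constant (Theorem 4). It has no polynomial factor in $n$ or $m$, and time spent outside the proxy set is free.

Section II formulates the problem, and Section III contains the results and proofs. Section IV discusses the smallest hard instance. Section V concludes.

## II. Background and Problem Formulation

The state set $\mathcal X$ is partitioned into a taboo set $H$, a goal set $E$ and a forbidden set $U$. The action set is $\mathcal A$. Put $n=|\mathcal X|$, $m=|\mathcal A|\ge2$ and $d=|H|m$. We write $z=(x,a)\in H\times\mathcal A$ for a pair, $Z_t=(X_t,A_t)$, and $P(z,y)$ for the unknown transition probabilities.

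An episode starts at $\bar x\in H$ and stops at the hitting time $\tau$ of $E\cup U$. For a policy $\pi$, let
$$S_\pi=\mathbb P_\pi[X_\tau\in U],\qquad J_\pi=\mathbb E_\pi\sum_{t<\tau}r(Z_t).$$
The policy is *safe* if $S_\pi\le p$. It is *stationary* if it is a map $H\to\Delta(\mathcal A)$, as in [1].

**Assumption 1.** Under every stationary policy and from every state, $\tau<\infty$ almost surely.

**Assumption 2.** The reward $r\ge0$ is known. The expected total reward is at most $1$ under every policy and from every state.

**Assumption 3.** The learner knows a *proxy set* $U'\subseteq H$ containing all states from which $U$ can be entered in one step. For each $x\in U'$, it knows an action $a^{safe}(x)$ that cannot lead to $U$ in one step.

One may always take $U'=H$. A pair $(x,a)$ is *risky* if $x\in U'$ and $a\ne a^{safe}(x)$, and *harmless* otherwise. Fix a stationary policy $\pi^S$ that uses only harmless pairs. Then $S_{\pi^S}=0$.

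We use the following facts about finite MDPs [14], [15]. Reachability probabilities are maximized, from all states at once, by a stationary policy. If all stationary policies terminate, the expected duration is bounded over all policies. In that case the occupation measures $\gamma(z)=\mathbb E\sum_{t<\tau}\mathbf 1\{Z_t=z\}$ are exactly the nonnegative solutions of the flow equations, and $\gamma$ is realized by $\pi(a|x)\propto\gamma(x,a)$.

Let $T_H$ and $T_{U'}$ be the largest expected numbers of steps that a policy can spend in $H$ and in $U'$. Then $T_{U'}\le T_H<\infty$.

**Problem $\mathcal P$:** Fix $p\in(0,\frac12]$, $w\in(0,\frac18]$ and $K$. A learner selects $\pi_1,\dots,\pi_K$ sequentially, possibly at random. It is *$(p,w)$-safe* on a class of MDPs if, on each of them, all its policies are safe with probability at least $1-w$. It is *stationary* if all its policies are stationary. The aim is to minimize
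$$\mathcal R(K)=\sum_{k\le K}(J^*-J_{\pi_k}),$$
where $J^*$ is the value of an optimal safe stationary policy $\pi^*$.

Let $N_k(z)$ and $N_k(z,y)$ be the counts before episode $k$, and put $\Delta_k(z)=N_{k+1}(z)-N_k(z)$. In ratios of counts, $0/0=0$ and $j/0=\infty$ for $j>0$. The symbols $\mathbb P_k,\mathbb E_k$ condition on everything up to the choice of $\pi_k$. Constants in $O(\cdot)$ are absolute.

*Marking at rates $u$* means that each use of a pair $z$ receives a mark with probability $u(z)$, by a fresh coin.

**Lemma 1** (Standard tools).

i) Fix $(z,y)$ and $\lambda\in(0,1]$. With probability at least $1-2\delta$, for all $k$,
$$|N_k(z,y)-N_k(z)P(z,y)|\le\lambda N_k(z)P(z,y)+\lambda^{-1}\log(1/\delta).$$

ii) Let $\xi_k\in[0,1]$ be determined by the end of episode $k$. With probability at least $1-\delta$, for all $j$,
$$\sum_{k\le j}\mathbb E_k\xi_k\le2\sum_{k\le j}\xi_k+2\log(1/\delta).$$

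iii) If $0<N_1\le\dots\le N_{j+1}$, then $\sum_{k\le j}\big(1\wedge\frac{N_{k+1}-N_k}{N_k}\big)\le1+\log_2(N_j/N_1)$.

iv) Let $\Sigma=\sum_{t<\tau}u(Z_t)$. The probability of a mark and $\mathbb E[1\wedge\Sigma]$ are within a factor $2$, even if the policy reacts to marks.

v) Suppose two finite Markov chains have the same absorbing states and at most $n$ other states, and their corresponding transition probabilities are within a factor $\Gamma$. Then their probabilities of reaching any given set of absorbing states are within a factor $\Gamma^{2n}$. So are their probabilities of never reaching it.

*Proof.* Claims i) and ii) follow from Ville's inequality for exponential supermartingales. Use $e^{\pm\lambda}-1\le\pm\lambda+\lambda^2$ and $e^{-\xi}\le1-\xi/2$, respectively. For iii), use $1\wedge v\le\log_2(1+v)$ on all terms but the last.

For iv), a mark occurs either at a step where the running sum, including that step, is at most $1$, or in an episode with $\Sigma>1$. Each event has probability at most $\mathbb E[1\wedge\Sigma]$. Conversely, the sum stopped at the first mark has expectation $\mathbb P[\text{mark}]$, and it equals $\Sigma$ if no mark occurs.

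For v), make absorbing all states from which absorption is impossible. They are the same in both chains. By the forest formula [16, Ch. 6, Lemma 3.3], each absorption probability is a ratio of polynomials in the transition probabilities, with nonnegative coefficients and degree at most $n$. ∎

## III. Safe Policy Learning

### A. A Lower Bound for Stationary Learners

A stationary policy that repeats an action many times on average is likely to repeat it many times. The learner must therefore increase the number of repetitions gradually, since a hazard may be hidden at any scale.

**Theorem 1.** Let $n\ge4$, $\mathscr T\ge(nm/w)^2$, and
$$K_0=\Big\lfloor\frac{\log(nm/w)\log\mathscr T}{200p}\Big\rfloor .$$
Consider a stationary learner that is $(p,w)$-safe on the MDPs with $n$ states, $m$ actions and $T_H\le\mathscr T$. It may know $\mathscr T$. On one of these MDPs, $J^*=1$ and, with probability at least $1/3$,
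$$\mathcal R(K)\ge\min\{K,K_0\}-\tfrac1{100}.$$

*Proof.* Once $J^*=1$, every term of the regret is nonnegative. We may therefore assume $K\le K_0$.

*The instances.* Take $U'=\{x_1,\dots,x_{n-3}\}$, $H=U'\cup\{x_+\}$, one goal state $x_{n-2}$ and one forbidden state. Let $\bar x=x_1$. The state $x_+$ gives reward $1$ and leads to the goal. All other rewards are zero.

At $x_i$, the safe action leads to $x_{i+1}$. Call the $D=(n-3)(m-1)$ risky pairs *loops*, and put $\varepsilon=n/\mathscr T$. In the model $\mathcal M_\theta$, a loop $z$ at $x_i$ leads to $U$ with probability $\theta_z$. Given that it does not, it leads to $x_{i+1}$ with probability $\varepsilon$ and otherwise stays at $x_i$.

If $\theta_z=0$, the model $\mathcal M_\theta^z$ redirects the $\varepsilon$-transition of $z$ to $x_+$. It has $J^*=1$, attained by taking safe actions up to $x_i$ and then repeating $z$. All these models have $T_H\le(n-3)/\varepsilon+1\le\mathscr T$.

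*The risk of a stationary policy.* Let $\ell_z(\pi)$ be the expected number of uses of $z$ in $\mathcal M_0$. Within $U'$, trajectories of the other models are truncations of trajectories of $\mathcal M_0$. Hence $\ell_z(\pi)$ bounds the expected number of uses in every model.

In $\mathcal M_0$, the state $x_i$ is reached almost surely. If $z$ is used with probability $q$, stationarity shows that it is used at least $j$ times with probability $q\bar q^{\,j-1}$, where $\bar q=(1-\varepsilon)q$. Thus $\ell_z=q/(1-\bar q)$, and in $\mathcal M_\theta$,
$$S_\pi\ge\sum_{j\ge1}q\bar q^{\,j-1}(1-\theta_z)^{j-1}\theta_z=\frac{q\theta_z}{1-\bar q+\bar q\theta_z}\ge\frac{\ell_z\theta_z}{1+\ell_z\theta_z}.\tag{1}$$
In particular, $\pi$ is unsafe if $\ell_z\theta_z>2p$. Define
$$\sigma_z(u)=\min\{k:u\,\ell_z(\pi_k)>2p\},\qquad\min\emptyset=\infty.$$

*Random hazards.* Put $\Lambda=\frac14\log\mathscr T$ and $u_0=\frac12\mathscr T^{-1/4}$. Let $\mu(du)=du/(\Lambda u)$ on $[u_0,\frac12]$. Draw the $\theta_z$ independently from $\frac12\delta_0+\frac12\mu$, and run the learner on $\mathcal M_\theta$.

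Let $B_z$ be the event that $\sigma_z(\theta_z)\le K$ and $\sigma_{z'}(\theta_{z'})>\sigma_z(\theta_z)$ for all $z'\ne z$. These events are disjoint and each implies a safety violation. Hence $\sum_z\mathbb P[B_z]\le w$.

Let $\mathbb P^z$ be the law given $\theta_z=0$. Let $C_z$ be the event that all $K$ policies are safe and $\sigma_z(u_0)\le K$. Put $\beta_z=\mathbb P^z[C_z]$. Let $Y_z(u)$ count the uses of $z$ in episodes $k\le K$ with $k<\sigma_z(u)$.

On $C_z$, for every $u\ge u_0$, the history up to the choice of $\pi_{\sigma_z(u)}$ would establish $B_z$ if $\theta_z$ were $u$. Its likelihood ratio for $\theta_z=u$ against $\theta_z=0$ is $(1-u)^{Y_z(u)}\ge e^{-2uY_z(u)}$. Therefore
$$\mathbb P[B_z]\ge\frac12\int\mathbb E^z\big[\mathbf 1_{C_z}e^{-2uY_z(u)}\big]\mu(du).$$
Moreover,
$$\int\mathbb E^z[uY_z(u)]\,\mu(du)\le\frac1\Lambda\sum_{k\le K}\mathbb E^z\int_0^\infty\ell_z(\pi_k)\mathbf 1\{u\ell_z(\pi_k)\le2p\}\,du\le\frac{2pK}\Lambda.$$

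Suppose that every $\beta_z\ge\frac12$. Jensen's inequality for $\mu\otimes\mathbb P^z[\,\cdot\mid C_z]$ then gives $w\ge\frac D4e^{-8pK/\Lambda}$. However, $D\ge nm/8$ and $D/(4w)\ge2$ imply $\log(nm/w)\le6\log(D/(4w))$. It follows that
$$8pK/\Lambda\le\tfrac{192}{200}\log(D/(4w)),$$
which is a contradiction.

*Hiding the reward.* Some $z$ thus has $\beta_z<\frac12$, so $\mathbb P^z[\sigma_z(u_0)>K]\ge\frac12-w\ge\frac38$. Fix $\theta$ with $\theta_z=0$ for which the same bound holds.

Couple $\mathcal M_\theta$ and $\mathcal M_\theta^z$ until the $\varepsilon$-transition of $z$ occurs. The probability that it occurs in an episode $k\le K$ with $\ell_z(\pi_k)\le2p/u_0$ is at most
$$\frac{2pK\varepsilon}{u_0}\le\frac{n\log(nm/w)\log\mathscr T}{50\,\mathscr T^{3/4}}\le\frac{\log^2\mathscr T}{1600\,\mathscr T^{1/4}}<\frac1{100}.$$
So $\sigma_z(u_0)>K$ has probability at least $1/3$ in $\mathcal M_\theta^z$. In that model $J_\pi\le\varepsilon\ell_z(\pi)$. On this event, the same display gives $\sum_{k\le K}J_{\pi_k}<\frac1{100}$. ∎

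**Remark 1.** Let $\mathscr T\to\infty$. Under Assumptions 1–3 alone, no safe stationary learner has sublinear worst-case regret, even with four states and two actions.

### B. Learning Without a Known Bound (Algorithm 1)

We express uncertainty as a probability of killing the process. The penalty accumulated along a trajectory is then at most one, however long it lasts. Set
$$L=5\log\frac{nmK}w,\qquad\eta=L\sqrt{\frac{dn}{pK}},\qquad\rho=1+7\eta,\qquad\lambda_0=\frac\eta{4n},\qquad M=\frac{6L}{\lambda_0^2}.$$
If $\eta>\frac1{100}$, always playing $\pi^S$ has regret at most $100\eta K$, which satisfies all our upper bounds. We therefore assume $\eta\le\frac1{100}$.

Fix an episode and drop its index. A transition $(z,y)$ is *active* if $1\le N(z,y)<M$. Let $\alpha(z)$ be the number of active transitions from $z$, and put
$$b(z)=1\wedge\frac{64L\,(n+\alpha(z)/\eta)}{N(z)}.$$
Let $\hat P$ be the empirical kernel, with unvisited pairs sent to $E$.

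In a *killed* model, a use of $z$ earns $r(z)$ and leads with probability $b(z)$ to a new terminal state $\dagger$. Otherwise it follows the underlying kernel. For a stationary policy, let $\hat J,\hat S,\hat W$ be its reward, its probability of reaching $U$, and its probability of reaching $\dagger$ in the killed version of $\hat P$. Define $J^\circ,S^\circ,W^\circ$ likewise from $P$.

> **Algorithm 1.** In each episode:
> 1. If $2\hat W_{\pi^S}>p$, play $\pi^S$.
> 2. Otherwise, play a stationary policy maximizing $\rho\hat J+5\hat W/p$ subject to $\rho\hat S+2\hat W\le p$.

Since $b>0$, all policies terminate in the killed model. Step 2 is therefore a linear program in the occupation measure. It is feasible because $\hat S_{\pi^S}=0$.

Let $\mathcal E$ be the event that, in all episodes, for all visited $z$, all $y$ and all $\lambda\in[\lambda_0,1]$,
$$|\hat P-P|(z,y)\le\lambda P(z,y)+\frac{2L}{\lambda N(z)},\qquad N(z,y)\ge1\Rightarrow N(z)P(z,y)\ge e^{-L}.\tag{2}$$
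For the first condition, apply Lemma 1 i) to the at most $4nK$ powers of two in $(\lambda_0/2,1]$. For a given transition, the second condition fails with probability at most $e^{-L}$, by a union bound over the initial draws. Hence $\mathbb P[\mathcal E]\ge1-w/100$. Taking $\lambda=\frac12$ and $\lambda=1$ gives
$$N(z)P(z,y)\le2N(z,y)+8L,\qquad N(z,y)\le2N(z)P(z,y)+2L.\tag{3}$$

**Lemma 2.** On $\mathcal E$, for every stationary policy and each $V\in\{J,S,W\}$,
$$\hat V\le\rho V^\circ+\hat W/3,\qquad V^\circ\le\rho\hat V+\hat W/3.$$

*Proof.* Put $\omega(v)=\eta v^2+\eta|v|/n$. We first show that, if $b(z)<1$ and $|v_y|\le1$ for all $y$, then
$$2\sum_y|\hat P-P|(z,y)\,|v_y|\le\sum_yP(z,y)\omega(v_y)+b(z)/4.\tag{4}$$
There are three kinds of terms on the left.

- If $N(z,y)=0$, the term is at most $16L/N(z)$ by (3).
- If $N(z,y)\ge M$, then (3) gives $N(z)P(z,y)\ge2L/\lambda_0^2$. By (2) with $\lambda=\lambda_0$, the term is at most $4\lambda_0P(z,y)|v_y|\le P(z,y)\omega(v_y)$.
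- If $(z,y)$ is active, (2) with $\lambda=\lambda_0+\eta|v_y|/2$ bounds the term by $P(z,y)\omega(v_y)+8L/(\eta N(z))$.

Summing proves (4).

Let $V(x)\in[0,1]$ be the value in question from state $x$ in the killed true model. For $J$, it has running reward $f=r$ and terminal value $0$. For $S$ and $W$, it has $f=0$ and terminal value $\mathbf 1_U$ or $\mathbf 1_\dagger$. Define
$$\psi(v)=\eta v(1-v)+\frac{2\eta}n\sum_{y\in H}\big(v\wedge V(y)\big).$$
On $[0,1]$, this function is concave and $3\eta$-Lipschitz, and $0\le\psi(v)\le3\eta v$. For $x\in H$, its curvature and its corner at $V(x)$ give a number $g_x$ with $|g_x|\le3\eta$ such that
$$\psi(V(x)+v)-\psi(V(x))\le g_xv-\omega(v).\tag{5}$$

For a sign $\varsigma=\pm1$, put $F=\varsigma V+\psi(V)$. Then $|F(y)-F(x)|\le2|V(y)-V(x)|$. Write $P^\circ,\hat P^\circ$ for the killed kernels. By (4), replacing $P^\circ$ with $\hat P^\circ$ raises the mean of $F$ by at most
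$$\sum_yP^\circ(z,y)\,\omega\big(V(y)-V(x)\big)+b(z)/4.$$
This also holds if $b(z)=1$, when the kernels agree. The first term cancels against the last term of (5), leaving
$$\hat P^\circ F(z)-F(x)\le(\varsigma+g_x)\big(P^\circ V(z)-V(x)\big)+b(z)/4.$$

Average over the policy at $x$. By the Bellman equation, the right side is at most the average of $(-\varsigma+3\eta)f+b/4$. Summing against the occupation measure of the killed empirical model gives
$$\varsigma(\hat V-V^\circ)\le3\eta(\hat V+V^\circ)+\hat W/4.$$
Both claims follow because $\eta\le\frac1{100}$. ∎

**Lemma 3.** On $\mathcal E$, the policy chosen by Algorithm 1 is safe and satisfies
$$J^*-J^\circ\le30\eta+12W^\circ/p.\tag{6}$$
In step 2, it also satisfies $S^\circ+W^\circ\le p$.

*Proof.* Lemma 2 with $V=W$ gives $\hat W\le2W^\circ$ and $W^\circ\le\frac32\hat W$. Coupling the true model with its killed version gives, for $V\in\{J,S\}$,
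$$V^\circ\le V\le V^\circ+W^\circ\le\rho\hat V+2\hat W.\tag{7}$$
This proves the safety claims. In step 1 we have $W^\circ>p/4$, so (6) is immediate.

In step 2, mix the killed empirical occupation measures of $\pi^*$ and $\pi^S$. Let $\beta\in[0,1]$ be the largest feasible weight on $\pi^*$, and let $\hat W_\beta$ be the killing probability of that mixture. If $\beta<1$, the constraint is tight, and Lemma 2 gives $p\le\beta\rho^2p+3\hat W_\beta$. Since $\rho^2\le1+15\eta$, in all cases
$$\beta+3\hat W_\beta/p\ge1-15\eta.$$
By (7), the objective of the mixture is at least $\beta J^*+3\hat W_\beta/p\ge J^*-15\eta$. By Lemma 2, the objective of the chosen policy is at most $J^\circ+15\eta+6\hat W/p$. Comparing them proves (6). ∎

It remains to sum the killing probabilities. Define
$$\Xi_k=1\wedge\sum_z\frac{\Delta_k(z)}{N_k(z)},\qquad\Xi'_k=1\wedge\sum_{(z,y)\text{ active}}\frac{\Delta_k(z)}{N_k(z)}.$$
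Since $W_k^\circ\le\mathbb E_k[1\wedge\sum_zb_k(z)\Delta_k(z)]$, we have
$$W_k^\circ\le66L\big(n\,\mathbb E_k\Xi_k+\eta^{-1}\mathbb E_k\Xi_k'\big).\tag{8}$$
The constant $64$ would suffice here. The slack is used in the next subsection.

While $(z,y)$ is active, (2) and (3) place $N_k(z)P(z,y)$ in $[e^{-L},2M+8L]$. Lemma 1 iii) gives $\sum_k\Xi_k'=O(dnL)$, and Lemma 1 ii) gives the same bound for $\sum_k\mathbb E_k\Xi'_k$. Thus, with probability at least $1-w/10$, the episodes played by Algorithm 1 are safe and have total regret
$$O\Big(nL\sqrt{\frac{mK}p}+\frac{nL}p\sum_k\mathbb E_k\Xi_k\Big).\tag{9}$$
The sum is over those episodes. The bound remains valid if they are preceded by other episodes whose counts are retained.

**Theorem 2.** With probability at least $1-w$, all policies of Algorithm 1 are safe and
$$\mathcal R(K)=O\Big(nL\sqrt{\frac{mK}p}+\frac{n^2mL}p\log T_H\Big).$$

*Proof.* By Markov's inequality, there are at most $4KT_H/w$ steps in total with probability at least $1-w/4$. Lemma 1 ii) and iii) then give $\sum_k\mathbb E_k\Xi_k=O(d(L+\log T_H))$. Substitute this in (9). The term $dnL^2/p=\eta^2K$ is absorbed by the first term. ∎

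**Remark 2.** Under the deterministic bound $\tau\le\tau_{max}$ of [1], we have $T_H\le n$. For rewards in $[0,1]$ per step, rescaling gives regret $\tilde O(\tau_{max}\,n\sqrt{mK/p})$.

### C. Learning With One Switch per Episode

The constraint in Algorithm 1 already counts a killed trajectory as a failure. The learner can use this part of the risk budget to explore freely.

For $z=(x,a)$, let $\pi^z$ be a stationary policy that plays $a$ at $x$ and elsewhere maximizes the probability of reaching $x$ under $\hat P$.

> **Algorithm 1 with a switch.** Step 1 is unchanged. In step 2, mark the trajectory at rates $1\wedge(1/N_k(z))$. If the first mark falls on a use of $z$, complete that step and follow $\pi^z$ for the rest of the episode.

The safety and reward of an episode now refer to the whole policy, including its switch.

**Theorem 3.** Under Assumptions 1–3 alone, with probability at least $1-w$, all policies of Algorithm 1 with a switch are safe and
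$$\mathcal R(K)=O\Big(nL\sqrt{\frac{mK}p}+\frac{n^5m^2L^2}p\Big).$$

*Proof.* Work on $\mathcal E$. The marking rates are at most $b$, so the switch can be coupled to occur no earlier than the killing. In step 2 the executed policy therefore has risk at most $S^\circ+W^\circ\le p$ and reward at least $J^\circ$.

The switch changes $\mathbb E_k[1\wedge\sum_zb_k(z)\Delta_k(z)]$ by at most its own probability. This is at most $2\mathbb E_k\Xi_k$ by Lemma 1 iv). Hence (8) and (9) still hold, and it suffices to prove $\sum_k\mathbb E_k\Xi_k=O(d^2n^2L)$.

*Episodes using step 1.* These all use $\pi^S$. Given that it is positive, $\Delta_k(z)$ is geometric with a fixed mean. Except with probability $2dKe^{-L}$, all these positive counts are within a factor $e^L$ of their means. Apply Lemma 1 iii) to the counts from these episodes alone, and then Lemma 1 ii). Their contribution is $O(dL)$.

*The return policy.* Call a transition *new* if $N_k(z,y)=0$. After a use of $z=(x,a)$, call the excursion *successful* if it returns to $x$ without a new transition. Let $q(z)$ be the smallest failure probability over all policies. It is positive by Assumption 1, and depends on the data only through the set of observed transitions. Under any policy, the expected number of uses of $z$ up to the first new transition is at most $1/q(z)$.

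Let $\bar P$ be $P$ conditioned on the observed successors, with unvisited pairs sent to $E$. By (2) and (3), $P$ and $\hat P$ are within a factor $e^{2L}$ on observed transitions. Hence $\bar P$ and $\hat P$ are within a factor $e^{4L}$. The $P$-chain and the $\bar P$-chain can be coupled until the first new transition.

A stationary policy attaining $q(z)$ thus has non-return probability at most $q(z)$ under $\bar P$. Apply Lemma 1 v) twice and use the optimality of $\pi^z$ under $\hat P$. The non-return probability of $\pi^z$ under $\bar P$ is then at most $\Gamma q(z)$, where $\Gamma=e^{16nL}$.

Consequently, a true excursion of $\pi^z$ ends the episode without a new transition with probability at most $\Gamma q(z)$. By a union bound, after a switch at $z$ the following holds with probability at least $\frac12$: a new transition occurs, or $z$ is used at least $1/(2\Gamma q(z))$ times.

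*Episodes using step 2.* Call $z$ *low* if $q(z)N_k(z)<1/(2\Gamma)$, *high* if $q(z)N_k(z)\ge K$, and *middle* otherwise. Let $\xi_k=1$ if episode $k$ has a new transition, or if a low pair reaches the count $1/(2\Gamma q(z))$. Otherwise put
$$\xi_k=1\wedge\sum_{z\text{ middle}}\Delta_k(z)/N_k(z).$$

A switch at a low pair has probability at most $2\mathbb E_k\xi_k$, by the property of $\pi^z$ just proved. The same bound holds for middle pairs by Lemma 1 iv). A switch at a high pair has probability at most $\mathbb P_k[\text{new transition}]+d/K$. Using Lemma 1 iv) again,
$$\mathbb E_k\Xi_k\le2\,\mathbb P_k[\text{switch}]\le10\,\mathbb E_k\xi_k+2d/K.$$

The set of observed transitions changes at most $dn$ times. Between changes, each pair contributes at most $2+\log_2(2\Gamma K)=O(nL)$ to $\sum_k\xi_k$, by Lemma 1 iii). Hence $\sum_k\xi_k=O(d^2n^2L)$, and Lemma 1 ii) completes the proof. ∎

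### D. Matching the Lower Bound (Algorithm 2)

The coefficient of the logarithm in Theorem 2 exceeds that in Theorem 1 by a factor of about $n^2m$. To remove this factor, we construct one path of stationary policies that lengthens all loops together. We first need to compare marking probabilities through occupation measures.

**Lemma 4.** In an MDP with kernel $Q$ and at most $n$ states, let $\pi'$ be stationary with finite occupation measure $\gamma'$. Let $\pi$ be any policy with occupation measure $\gamma\le\Gamma\gamma'$. At any rates $u$, the marking probability of $\pi$ is at most $5n\Gamma$ times that of $\pi'$.

*Proof.* Let $V(x)$ be the marking probability of $\pi'$ from $x$, with $V=0$ on terminal states. Its Bellman equation shows that $V(X_t)$ is a supermartingale under $\pi'$, and that
$$\sum_z\gamma'(z)u(z)\big(1-QV(z)\big)=V(\bar x).$$
So $\pi$ is marked at a pair with $QV(z)\le\frac12$ with probability at most $2\Gamma V(\bar x)$.

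Let $\phi(v)=\sum_{y\in H}(v\wedge V(y))$. As in (5), $\phi(V(x)+v)-\phi(V(x))\le g_xv-|v|/2$, now with $g_x\ge0$. Summing along $\pi'$ and using the supermartingale property gives
$$\mathbb E_{\pi'}\sum_{t<\tau}|V(X_{t+1})-V(X_t)|\le2nV(\bar x).$$
The left side is a nonnegative linear function of the occupation measure. Under $\pi$, it is therefore at most $2n\Gamma V(\bar x)$.

After the first use of a pair with $QV(z)>\frac12$, the value $V$ must still fall to zero, so its expected remaining variation exceeds $\frac12$. Thus $\pi$ uses such a pair with probability at most $4n\Gamma V(\bar x)$. Adding the two bounds proves the claim. ∎

*The known model.* Put $M_0=\lceil1600n^2\log(20dn/w)\rceil$ and $M_1=dnM_0$. A transition is *known* once its count reaches $M_0$. An episode is *novel* if it uses a transition that was unknown at its start. There are at most $M_1$ novel episodes. The objects below are recomputed only after novel episodes.

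Let $H_0$ be the largest subset of $H$ in which each state has a harmless action whose known successors all lie in $H_0$. An action without known successors qualifies. Fix these *trap actions*. By Assumption 1, following them from $H_0$ produces an unknown transition almost surely, with no risky step before it.

Define an MDP $Q$ and rates $\theta$ as follows.

- States in $H_0$ keep only their trap action.
- Trap pairs, and pairs without a known successor, lead to $E$ and have $\theta(z)=1$.
- Every other pair follows $\hat P$ conditioned on its known successors. Its rate $\theta(z)$ is the true probability of an unknown successor.

Discard the states that are unreachable from $\bar x$ in $Q$. Define $\bar Q$ in the same way from $P$. The learner knows $Q$, but not $\bar Q$ or $\theta$.

Apply Lemma 1 i) with $\lambda=1/(40n)$. On an event $\mathcal E'$ of probability at least $1-w/10$, $\hat P$ and $P$ are always within a factor $e^{3\lambda}$ on known transitions. Then $Q$ and $\bar Q$ are within a factor $e^{6\lambda}$. By Lemma 1 v), absorption probabilities of a stationary policy in $Q$ and $\bar Q$ are within a factor $2$. This remains true if the process is also stopped at given rates.

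By maximality of $H_0$, every harmless stationary policy terminates in $Q$. Hence any policy with a finite expected number of risky steps has a finite occupation measure in $Q$.

*The path of policies.* Let $\mathcal G$ be the polyhedron of nonnegative solutions of the flow equations of $Q$. Write $|\gamma|$ for the mass on risky pairs. Let $g_i$ be the vertices of $\mathcal G$ and $e_j$ its extreme rays. Each is determined by its support, so there are at most $2^{d+1}$ in total. A ray is a circulation with closed support, so it contains a risky pair. Normalize it by $|e_j|=1$.

Let $\gamma^S$ be the occupation measure in $Q$ of $\pi^S$, modified to use the trap actions. With $\zeta=2^{-d-1}p/1000$, define for each *scale* $s\ge0$
$$\gamma^{(s)}=\gamma^S+\zeta\sum_i\frac s{s+|g_i|}(g_i-\gamma^S)+\zeta s\sum_je_j\ \in\mathcal G.\tag{10}$$
The fraction is $1$ if $s=|g_i|=0$.

Let $\pi^{(s)}(a|x)\propto\gamma^{(s)}(x,a)$. Where this is undefined, use the trap action on $H_0$ and $\pi^S$ elsewhere. For $s>0$, this policy has full support in $Q$, because the uniform policy has a finite and strictly positive occupation measure. For $s=0$, it is harmless. In both cases it terminates in $Q$ and has occupation measure $\gamma^{(s)}$.

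For the analysis, an *$s$-clock* rings before each risky step with probability $1/(1+s)$. The expected number of risky steps before it rings is at most $s$. In the true MDP, let $\nu^*(s;u)$ be the largest probability, over all policies, of an unknown transition or a mark at rates $u$ before the clock rings. Let $\nu(s;u)$ be the probability of an unknown transition or a mark under $\pi^{(s)}$, with no clock. We omit $u$ when it is zero. The quantity $\nu^*(s)$ is nondecreasing in $s$, and cannot increase when more transitions become known.

**Lemma 5.** Put $c=\zeta/(40n)$. On $\mathcal E'$, for all $s\ge0$:

i) $S_{\pi^{(s)}}\le\nu(s)+p/500$;

ii) $\nu(s)\le4\nu^*(s)+p/500$;

iii) $\nu(s;u)\ge c\,\nu^*(s;u)$ for all rates $u$.

*Proof.* For a policy using the trap actions, the true probability of an unknown transition or a mark equals its marking probability in $\bar Q$ at rates $1-(1-\theta)(1-u)$. This holds with or without the clock.

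For i), neither $\gamma^S$ nor a ray sends flow to $U$. So $\pi^{(s)}$ reaches $U$ with probability at most $p/1000$ in $Q$, and at most $p/500$ in $\bar Q$. The latter bounds the true probability of reaching $U$ in an episode that is not novel.

For ii), (10) gives $|\gamma^{(s)}|\le ps/1000$. The clock thus rings in $Q$ with probability at most $p/1000$. A mark at rates $\theta$ precedes it with probability at most $2\nu^*(s)$. Add these bounds and pass to $\bar Q$.

For iii), take a stationary policy attaining $\nu^*(s;u)$. It may be chosen to use the trap actions, since these succeed with certainty. In $Q$, follow it until the clock rings and then use the modified $\pi^S$. This policy has marking probability at least $\nu^*(s;u)/2$, and its occupation measure satisfies $|\gamma|\le s$.

Write $\gamma=\sum_i\beta_ig_i+\sum_j\mu_je_j$, where the coefficients are nonnegative and $\sum_i\beta_i=1$. Since $|\gamma|\le s$, we have $\beta_i\le2s/(s+|g_i|)$ and $\mu_j\le s$. Thus $\gamma\le(2/\zeta)\gamma^{(s)}$. Apply Lemma 4 and pass to $\bar Q$. ∎

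We next show that $\nu(s)$ can rise abruptly only where a matrix known to the learner changes.

For $s>0$, view $\pi^{(s)}$ in $Q$ as a chain on pairs, with an extra initial node $o$. Let $h_s(z,z')$ be its probability of visiting $z'$ from $z$, with $h_s(z,z)=1$. Define
$$\operatorname{len}(s',s)=\log_2\frac s{s'}+\frac{24}p\sum_{z,z'}\int_{s'}^s|\partial_vh_v(z,z')|\,dv .$$
Each entry of $h_s$ lies in $[0,1]$ and is a rational function of $s$ whose degree is bounded in terms of $d$. It therefore has boundedly many monotone pieces. For a constant $C_d$ depending only on $d$,
$$\operatorname{len}(s',s)\le\log_2(s/s')+C_d/p.\tag{11}$$

**Lemma 6.** On $\mathcal E'$, if $0<s'\le s$ and $\operatorname{len}(s',s)\le1$, then $\nu(s)\le16\nu(s')+p/4$.

*Proof.* Let $\delta\le p/24$ be the sum of the absolute entries of $h_s-h_{s'}$. Let $f_s$ be the marking probability of $\pi^{(s)}$ in $Q$ at rates $\theta$. It suffices to prove $f_s\le4f_{s'}+3\delta$, since passing to $\bar Q$ then gives $\nu(s)\le16\nu(s')+6\delta$. By continuity we may assume $\theta<1$.

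Let $\Pi$ be the substochastic transition matrix of the chain, and put $G_s=(I-\Pi)^{-1}$. Consider any diagonal matrix $\Theta\ge0$ of marking odds, with $\Theta(o)=0$. The vector $v$ of probabilities of no mark satisfies
$$(I-\Pi+\Theta)v=(I-\Pi)\mathbf 1.$$
Since $G_s(z,z')=h_s(z,z')G_s(z',z')$, this is equivalent to
$$(I+h_s\chi)v=\mathbf 1,\qquad\chi=\operatorname{diag}\big(G_s(z,z)\Theta(z)\big).$$

Write $F_s(\chi)=1-v(o)$. It equals $1-\mathbb E\prod_z(1+\Theta(z))^{-Y(z)}$, where $Y(z)$ counts the uses of $z$. Hence $F_s$ is monotone, and Bernoulli's inequality gives $F_s(4\chi)\le4F_s(\chi)$.

Let $v'$ solve the system with $h_{s'}$ and the same $\chi$. Then
$$v-v'=(I+h_s\chi)^{-1}(h_{s'}-h_s)\chi v'.$$
Entrywise, $0\le\chi v'\le h_{s'}\chi v'=\mathbf 1-v'\le\mathbf 1$. Also,
$$(I+h_s\chi)^{-1}=I-(I-\Pi+\Theta)^{-1}\Theta,$$
and the subtracted matrix is nonnegative with row sums $\mathbf 1-v$. The inverse thus has absolute row sums at most $2$. It follows that $|F_s(\chi)-F_{s'}(\chi)|\le2\delta$ for every $\chi$.

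For the actual odds $\Theta=\theta/(1-\theta)$, we have $\chi_s(z)=\gamma^{(s)}(z)\Theta(z)/h_s(o,z)$. As $s\le2s'$, (10) gives $\gamma^{(s)}\le2\gamma^{(s')}$. Hence $\chi_s(z)\le4\chi_{s'}(z)$ whenever $h_s(o,z)\ge h_{s'}(o,z)/2$.

Every other pair has $h_s(o,z)\le|h_s-h_{s'}|(o,z)$, so the probability of visiting any such pair is at most $\delta$. Therefore
$$f_s\le\delta+F_s(4\chi_{s'})\le3\delta+F_{s'}(4\chi_{s'})\le3\delta+4f_{s'}.\qquad∎$$

Suppose a bound $\mathscr T\ge\max\{T_{U'},1\}$ is known. Put
$$K_1=\Big\lceil\frac{64}p\log\frac{20(M_1+1)}w\Big\rceil,\qquad B=\Big\lceil\frac{4000M_1}{cp}\Big\rceil,\qquad\bar s=4\mathscr T\sqrt K.$$
Note that $K_1=O(p^{-1}\log(nm/w))$.

> **Algorithm 2.** Perform the following stages, stopping after $K$ episodes.
> 1. Play $\pi^{(0)}$ for $B$ episodes. Set $s_0=p/1000$.
> 2. Start a *run*: play $\pi^{(s_0)},\pi^{(s_1)},\dots$, where $\operatorname{len}(s_j,s_{j+1})=1/K_1$. After playing $s_j$, go to stage 3 if $j\ge B$ and $s_{j-B}\ge\bar s$. Otherwise, if the episode was novel, start a new run at the old scale $s_{\max\{j-B,0\}}$, using the updated model.
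> 3. Play $\pi^{(\bar s)}$ for $\lceil16M_1\sqrt K/c\rceil$ episodes.
> 4. Run Algorithm 1, without a switch, retaining all counts.

**Theorem 4.** Algorithm 2 is stationary. With probability at least $1-w$, all its policies are safe and
$$\mathcal R(K)\le C\,\frac{\log(nm/w)}p\log\mathscr T+C'\sqrt K\log(2K).$$
Here $C$ is absolute and $C'$ depends only on $n,m,p,w$.

*Proof.* Work on $\mathcal E'$.

*Certification.* By Lemma 1 ii), except with probability $w/20$,
$$\sum_k\mathbb P_k[\text{novel}]\le2M_1+2\log(20/w)\le3M_1.$$
Suppose $B$ consecutive episodes use scales at least $s$. Afterwards $\nu^*(s)\le p/1000$. Otherwise, monotonicity and Lemma 5 iii) would make those episodes contribute at least $Bcp/1000\ge4M_1$ to the sum.

Call $s$ *certified* if $\nu^*(s)\le p/500$. A certified scale stays certified, and it has $\nu(s)\le p/100$ by Lemma 5 ii). Since $\nu^*(s)\le\nu^*(0)+s$, stage 1 certifies $p/1000$. By induction every run starts at a certified scale, and $\bar s$ is certified when stage 2 ends.

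*Safety.* Stage 1 uses only harmless pairs. Stage 3 is safe by certification and Lemma 5 i), and stage 4 by Lemma 3.

Condition on the start of a run whose model is accurate and whose initial scale is certified. Let $j$ be the first index, if any, with $\nu(s_j)>p/2$. All earlier policies are safe by Lemma 5 i). By Lemma 6, every index $i\ge0$ with $j-K_1\le i\le j$ has $\nu(s_i)>p/64$. Since $\nu(s_0)\le p/100$, we must have $j>K_1$.

A run ends at its first novel episode. It therefore reaches $s_j$ with probability at most
$$(1-p/64)^{K_1}\le\frac w{20(M_1+1)}.$$
There are at most $M_1+1$ runs, so stage 2 is safe except with probability $w/20$.

*Duration.* Consider a run ending at index $j$. By (11), it has at most
$$B+1+K_1\Big(\log_2\frac{s_{\max\{j-B,0\}}}{s_0}+\frac{C_d}p\Big)$$
episodes. The logarithms telescope across runs. Their sum is at most $\log_2(2000\bar s/p)$, because consecutive scales are within a factor $2$. Stages 1–3 thus take at most $K_1\log_2\mathscr T+C''\sqrt K$ episodes, with $C''$ depending only on $n,m,p,w$. Each has regret at most $1$.

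*Initial counts.* Let $j_z$ be the largest integer $j\ge0$ such that some stationary policy uses $z$ at least $j$ times with probability at least $K^{-1/2}$. Fix $z$ with $j_z\ge1$, and imagine marking its uses during stage 3 at rate $1/j_z$.

Some policy is marked with probability at least $\frac12K^{-1/2}$. Under any policy, the $\bar s$-clock rings with probability at most $T_{U'}/\bar s\le\frac14K^{-1/2}$. By Lemma 5 iii), each episode of stage 3 is novel or marked with conditional probability at least $c/(4\sqrt K)$.

These probabilities sum to at least $4M_1$. By Lemma 1 ii), more than $M_1$ such episodes occur, except with probability $w/(20d)$. They cannot all be novel, so a mark occurs. The first mark takes fewer than $e^{-L}j_z$ uses with probability at most $e^{-L}$. Hence, except with probability $w/20+de^{-L}$, stage 4 begins with $N(z)\ge e^{-L}j_z$ for every $z$.

*Regret of stage 4.* Put
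$$\xi_k=1\wedge\sum_z\mathbf 1\{\Delta_k(z)\le j_z\}\frac{\Delta_k(z)}{N_k(z)}.$$
By the definition of $j_z$, we have $\mathbb E_k\Xi_k\le\mathbb E_k\xi_k+d/\sqrt K$. Apply Lemma 1 iii) to the initial count of $z$ plus its increments of size at most $j_z$. This sequence grows by a factor of at most $1+Ke^L$, so $\sum_k\xi_k=O(dL)$.

Lemma 1 ii) now gives $\sum_k\mathbb E_k\Xi_k=O(d\sqrt K+dL)$. Substitution in (9) proves the regret bound. The failure probabilities sum to less than $w$. ∎

**Corollary 1.** Fix $n\ge4$, $m$, $p$ and $w$. Let $K^*(\mathscr T)$ be the least $K\ge1$ for which some stationary learner is both safe and has $\mathcal R(K)\le K/2$, with probability at least $1-w$, on every MDP with $T_{U'}\le\mathscr T$. For all sufficiently large $\mathscr T$,
$$K^*(\mathscr T)=\Theta\Big(\frac{\log(nm/w)}p\log\mathscr T\Big)$$
with absolute constants. With one switch per episode, the corresponding quantity is bounded in $\mathscr T$.

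*Proof.* Theorem 1 excludes $K\le K_0$. For $K$ of the displayed order, the second term in Theorem 4 is $o(K)$ as $\mathscr T\to\infty$. The last claim follows from Theorem 3. ∎

## IV. Illustrating Example

Take $n=4$ and $m=2$ in Theorem 1. At $x_1$, the learner can leave safely or try a single loop. In the hard instance, the loop has no hazard and reaches the reward with probability $\varepsilon$ per attempt. For small $\varepsilon$, a safe stationary learner earns almost nothing for $\Omega(p^{-1}\log(1/w)\log(1/\varepsilon))$ episodes, with probability at least $1/3$.

Consider the policy that commits to the loop with probability $p$ and otherwise leaves. It is safe for every hazard rate $\theta$. When $\theta=0$, the stationary policy with the same occupation measure has $\ell_z=p/\varepsilon$. If the hazard rate is instead $\sqrt\varepsilon$, then by (1) this stationary policy has risk at least
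$$\frac p{p+\sqrt\varepsilon},$$
which tends to $1$ as $\varepsilon\to0$. The usual reduction to stationary policies therefore requires the kernel, and an arbitrarily small error in the kernel can destroy safety.

The example also quantifies the benefit of a proxy set, which [1] observed in simulation. In the hard instance $U$ is unreachable, so $U'=\emptyset$ is a valid proxy set. A learner given this set can apply Theorem 4 with $\mathscr T=1$, and its regret bound does not depend on $\varepsilon$. On the same MDP, a safe stationary learner given $U'=\{x_1\}$ has regret at least $K-\frac1{100}$ with probability at least $1/3$, once $\varepsilon$ is small enough.

## V. Conclusion and Future Work

The known deterministic bound on the stopping time in [1] can be dropped. Stationary learners then pay an additive price of order $p^{-1}\log(nm/w)\log\mathscr T$, where $\mathscr T$ bounds the expected time in the proxy set. This price is unavoidable, and it is attained when $\mathscr T$ is known. One switch within each episode removes it.

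Two questions remain. Algorithm 2 enumerates the vertices of a polyhedron, and our constant $C'$ is exponential in the size of the MDP. Algorithm 1 is efficient and needs no bound, but has a larger coefficient on the logarithm. We do not know whether one stationary algorithm can have both advantages. We have also not determined the optimal dependence on $n$ and $m$ in Theorem 3.
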